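# Testing Generic Complex Flatness of Prescribed Order for Rational Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available tests for difference flatness cover forward-flat and backward-flat systems, where shifts occur in one time direction only. We give a finite test that admits shifts in both directions. It applies to rational systems with any number of inputs, once a bound $q$ on the number of shifts in the flat output is prescribed. The case $q=0$ of $(x,u)$-flat outputs already goes strictly beyond both known classes. The test returns necessary and sufficient conditions on the coefficients of the system for *generic* flatness, which allows complex-valued parameterizations on dense open sets and flat outputs that are only locally single-valued. These conditions are necessary for smooth real flatness of order $q$ around an equilibrium. When restricted to backward-shifts, the test is also sufficient at regular equilibria, and thus recovers the known characterization of backward-flatness.

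## 1. Introduction

Flatness goes back to Fliess et al. (1995). A system is flat if its trajectories correspond one-to-one to those of a free signal, the flat output. This greatly simplifies motion planning and tracking control, but finding out whether a flat output exists is difficult. In continuous time, the question at least becomes a system of partial differential equations once the order of the flat output is fixed (cf. Martin et al., 2003).

In discrete time, derivatives are replaced by shifts. Forward-flatness, which uses forward-shifts only, can be checked by the tests of Kolar et al. (2023, 2025). Backward-shifts were admitted by Guillot and Millérioux (2020) and Diwold et al. (2022). For this general notion, Kaldmäe (2022) gave necessary and sufficient conditions, but they involve free choices and do not form a finite procedure. Schrotshamer et al. (2025, 2026b) studied the linearization of systems that are already known to be flat.

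The closest earlier work concerns backward-flatness. Schrotshamer et al. (2026a) reduced it to the forward-flatness of a time-reversed system and deduced that backward-flat systems have $(x,u)$-flat outputs. Kolar et al. (2026) then gave a direct test, and noted that verifiable conditions are still missing for general flatness. Even for $(x,u)$-flatness there is an obstacle that does not arise in continuous time. The unknown parameterization occurs at two different arguments, $F(y,\dots,y_{[r]})$ and $F(y_{[1]},\dots,y_{[r+1]})$, so the flatness conditions are functional equations. The differential-difference elimination of Li et al. (2021) does not cover them, since it requires a shift that commutes with differentiation.

In this paper we remove this obstacle for rational systems. With a problem on a window of $r+1$ time steps we associate an equivalent problem on $r$ time steps, and we repeat this until only constants remain. For any number of inputs and any prescribed order $q$, the result is a finite Boolean combination of polynomial equations in the coefficients of the system that holds exactly when the system is generically flat of order $q$ (Theorem 15). To our knowledge, no such test was known even for $q=0$.

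Generic flatness follows the differential-algebraic view of flatness: it disregards singular sets, the choice of branches, and the difference between real and complex functions. A negative answer excludes smooth real flat outputs of order $q$ around every equilibrium, without constant-rank assumptions on the flat output. We do not claim that a positive answer always yields a real flat output around a given equilibrium. For backward-flatness at a regular equilibrium it does (Proposition 20).

Several ingredients are borrowed. Separating sums of products by Wronskians is classical (see Gauchman and Rubel, 1989), and the invariant codistributions of Kolar et al. (2025) rest on the same principle. Shortening a window at the price of a larger alphabet recalls the argument of Linial (1992). Lemma 11 adapts a standard argument of parameterized Picard–Vessiot theory (Cassidy and Singer, 2007).

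Section 2 recalls flatness and the backward-flatness test, and introduces generic flatness. Section 3 constructs the associated problems. Section 4 contains the test, two examples, and the comparison with backward-flatness.

**Notation.** We write $y_{[k]}$ for the $k$th shift of $y=(y^1,\dots,y^m)$, and $y_{[a,b]}=(y_{[a]},\dots,y_{[b]})$. The forward-shift operator is $\delta$. We set $\partial_k^j=\partial/\partial y^j_{[k]}$ and $D_k=\{\partial_k^1,\dots,\partial_k^m\}$. For a set $D$ of derivations of a ring $K$, the subring annihilated by $D$ is $K^D$. Rings are commutative and contain $\mathbb Q$, and derivations commute with each other.

## 2. Discrete-Time Systems and Flatness

### 2.1 Flatness of Discrete-Time Systems

We study systems

$$x^+=f(x,u)=\frac{\tilde f(x,u)}{h(x,u)},\qquad \dim(x)=n,\quad \dim(u)=m,\tag{1}$$

where $\tilde f^1,\dots,\tilde f^n$ and $h\neq0$ are polynomials. Their coefficients form a vector $c$. Whenever we speak of an equilibrium, we assume that $c$ is real and that $h\ne0$ and $\operatorname{rank}\partial_{(x,u)}f=n$ there.

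**Definition 1.** The system (1) is *flat of order $q$ around an equilibrium* if there are smooth maps

$$y=\varphi(x,u,u_{[1]},\dots,u_{[q]}),\qquad (x,u)=F(y_{[-R_1,R_2]})\tag{2}$$

that are mutually inverse correspondences between the trajectories of (1) near the equilibrium and arbitrary sequences $y$ near a constant sequence $y_0$.

We write $F=(F_x,F_u)$. The map $\varphi$ need not depend on all its arguments, so $q$ is an upper bound. A flat output that also depends on $Q$ past values of the system variables takes the form (2) after $Q$ forward-shifts. Hence Definition 1 covers all flat systems in the sense of Diwold et al. (2022). Order $0$ is $(x,u)$-flatness.

A system is *forward-flat* if (2) holds with $R_1=0$. It is *backward-flat* if it has a flat output that depends only on present and past values of $(x,u)$, with $x=F_x(y_{[-R_1,-1]})$ and $u=F_u(y_{[-R_1,0]})$.

### 2.2 Geometric Test for Backward-Flatness

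Let $P_1^-=\operatorname{span}\{\mathrm dx\}$. Let $P_{k+1}^-$ be the smallest codistribution that contains $\delta(P_k^-)\cap\operatorname{span}\{\mathrm dx\}$ and is invariant under $\partial_{u^1},\dots,\partial_{u^m}$. We call an equilibrium *regular* if the standing assumptions of the following known result hold there: $\operatorname{rank}\partial_uf=m$, and the ranks and dimensions occurring in the test are locally constant.

**Theorem 2** (Schrotshamer et al., 2026a; Kolar et al., 2026). *Around a regular equilibrium, the following are equivalent: the system is backward-flat; its associated time-reversed system is forward-flat; $P_k^-=0$ for some $k$. In this case there is a backward-flat output $y=\varphi(x,u)$.*

The forward-flatness test of Kolar et al. (2023) produces flat outputs $y=\varphi(x)$. Thus all systems recognized by these tests are flat of order $0$.

### 2.3 Generic Flatness

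Fix an open ball $Y\subset\mathbb C^m$. A *generic function* is a holomorphic function of finitely many $y_{[k]}$, defined on a dense open subset of $Y\times\dots\times Y$. We identify functions that agree on a dense open set. Generic functions form a ring $\mathcal G$, on which $\delta$ and all $\partial_k^j$ act. Its units are the functions that vanish on no nonempty open set. Since the domains may be disconnected, we require the identity theorem explicitly.

**Definition 3.** A tuple of generic functions is *uniform* if every complex polynomial in its shifts and derivatives that vanishes on a nonempty open set vanishes identically.

For example, tuples of meromorphic functions on $Y\times\dots\times Y$ are uniform. The shifts and derivatives of a uniform tuple generate, over $\mathbb C$, a subfield of $\mathcal G$. Ranks over this field are the ranks attained on dense open sets.

**Definition 4.** The system (1) is *generically flat of order $q$* if there is a uniform tuple $F=(F_x,F_u)$ such that

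$$\begin{aligned}
&\text{(C1)}\quad h(F)\neq0\ \text{ and }\ h(F)\,\delta F_x=\tilde f(F),\\
&\text{(C2)}\quad \mathrm dF_x^1,\dots,\mathrm dF_x^n\ \text{ are linearly independent},\\
&\text{(C3)}\quad \mathrm dy^1,\dots,\mathrm dy^m\in\operatorname{span}\{\mathrm dF_x,\mathrm dF_u,\mathrm d\delta F_u,\dots,\mathrm d\delta^qF_u\}.
\end{aligned}$$

No bound on the shifts in $F$ is assumed. We will also solve these conditions in abstract fields.

**Definition 5.** A *shift field* is a field $L\supset\mathbb C$ with derivations $\partial_k^j$ ($k\in\mathbb Z$, $j=1,\dots,m$) and a $\mathbb C$-automorphism $\delta$ such that

1. $\delta\partial_k^j=\partial_{k+1}^j\delta$,
2. every element is annihilated by all but finitely many $\partial_k^j$,
3. the elements annihilated by all $\partial_k^j$ are exactly those of $\mathbb C$.

Let $L_{[a,b]}$ be the subfield annihilated by all $D_k$ with $k\notin[a,b]$. Then $\delta L_{[a,b]}=L_{[a+1,b+1]}$, and $L_{[a,b]}=\mathbb C$ for $b<a$. The differential $\mathrm dg=\sum_{j,k}\partial_k^jg\,\mathrm dy^j_{[k]}$ lies in the $L$-vector space with basis $\mathrm dy^j_{[k]}$. On this space, $\delta$ shifts both coefficients and basis elements, so that $\mathrm d\delta=\delta\mathrm d$. Hence (C1)–(C3) make sense in every shift field.

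The field generated by a uniform tuple is a shift field. Indeed, an element with vanishing derivatives equals a constant on some open set, and therefore everywhere.

**Lemma 6.** *If (1) is flat of order $q$ around an equilibrium, then the Taylor series of $F$ at $y_0$ solves (C1)–(C3) in a shift field.*

*Proof.* Let $L$ be the fraction field of the ring of complex formal power series that involve finitely many $y_{[k]}-y_0$. Only the third property of Definition 5 needs an argument. If all derivatives of $g\in L$ vanish, then the series $b$ for which $bg$ is a series form a nonzero differential ideal. Some derivative of a nonzero series is a unit. Hence $g$ is a series, and so $g\in\mathbb C$.

The identities $\delta F_x=f(F)$ and $y=\varphi(F_x,F_u,\dots,\delta^qF_u)$ pass to Taylor series and give (C1) and (C3). Composing $F_x$ with the shifts of $\varphi$ returns $x$. Thus $F_x$ has rank $n$ at $y_0$, which gives (C2). ∎

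Next we bound the shifts in the parameterization.

**Proposition 7.** *Let $F$ solve (C1)–(C3) in a shift field $L$, and put $N=n+qm$. Then $\mathrm dF_x,\mathrm dF_u,\mathrm d\delta F_u,\dots$ are linearly independent. Moreover, the entries of $F$ lie in $L_{[-R_1,R_2]}$ for some $R_1,R_2\ge0$ with $R_1+R_2=N$.*

*Proof.* Write $x_k=\delta^kF_x$ and $u_k=\delta^kF_u$. By (C1), $\mathrm dx_{k+1}\in\operatorname{span}\{\mathrm dx_k,\mathrm du_k\}$.

Suppose that the first claim fails. By (C2), for some $l$ a nontrivial combination of the components of $\mathrm du_l$ lies in $\operatorname{span}\{\mathrm dx_0,\mathrm du_0,\dots,\mathrm du_{l-1}\}$. Shifting gives the same for all larger $l$. Hence $\operatorname{span}\{\mathrm dx_0,\mathrm du_0,\dots,\mathrm du_{k+q}\}$ has dimension at most $(m-1)k+\text{const}$. By (C3) it contains $\mathrm dy,\dots,\mathrm dy_{[k]}$, which is impossible for large $k$.

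Now put $V_k=\operatorname{span}\{\mathrm dx_k,\mathrm du_k,\dots,\mathrm du_{k+q}\}$. A sum of $l\geq1$ consecutive spaces $V_k$ has dimension $N+lm$. By the dimension formula, applied to finite partial sums, the spaces $V^-=\sum_{k<0}V_k$ and $V^+=\sum_{k\ge0}V_k$ intersect in dimension $N$.

Let $E^-$ and $E^+$ be spanned by the $\mathrm dy_{[k]}$ with $k<0$ and $k\ge0$, respectively. By (C3), $E^\pm\subset V^\pm$, so

$$V^-\cap V^+=(V^+\cap E^-)\oplus(V^-\cap E^+).$$

The summands have dimensions $R_1:=\dim V^+/E^+$ and $R_2:=\dim V^-/E^-$. Thus $R_1+R_2=N$.

Let $\omega\in V_0$. If the lowest index $k$ of a $\mathrm dy_{[k]}$ occurring in $\omega$ is $-a<0$, then $\omega,\delta\omega,\dots,\delta^{a-1}\omega\in V^+$ are independent modulo $E^+$, so $a\le R_1$. If the highest index is $b>0$, then $\delta^{-1}\omega,\dots,\delta^{-b}\omega\in V^-$ are independent modulo $E^-$, so $b\le R_2$. The components of $\mathrm dF$ lie in $V_0$, and the claim follows. ∎

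**Remark 8.** A uniform solution $F$ maps every sequence $y\in Y^{\mathbb Z}$ outside a meagre set to a trajectory of (1), with the same $F$ at all time steps. Along generic sequences, $(F_x,F_u,\dots,\delta^qF_u)$ is a submersion by Proposition 7. By (C3), $y$ is then locally a holomorphic function $\varphi(x,u,\dots,u_{[q]})$.

Suppose in addition that $F$ is real analytic near a constant real sequence, at which $h(F)\neq0$ and the spanning differentials in (C3) are independent. Then Definition 1 holds. Indeed, $\varphi$ is real analytic near the corresponding equilibrium. The identity $F\circ\varphi=\mathrm{id}$ holds on the image of the parameterization. By Proposition 7 this image has interior points in every finite window, so the identity holds throughout a neighborhood of the equilibrium.

## 3. Associated Problems

In this section we show how to shorten the window of a functional-differential problem by one time step. We then construct a shift field in which this step can be reversed, and transfer solutions from shift fields to functions.

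### 3.1 Differential-Algebraic Preliminaries

A *condition* is a finite Boolean combination of polynomial equations in its arguments and their derivatives. Let $\Delta$ be a finite set of derivations. A $\Delta$-field $K$ is *differentially closed* if every condition with coefficients in $K$ that is solvable in a $\Delta$-field extension is solvable in $K$. For $\Delta=\emptyset$ this means algebraically closed. We use three known results.

**(E) Elimination** (Seidenberg, 1956; see also McGrail, 2000). From a condition $S(a,b)$ with rational coefficients one can compute a condition $S^*(a)$ with rational coefficients and the following property. For every tuple $a$ in a $\Delta$-field $K$, $S^*(a)$ holds if and only if $S(a,b)$ has a solution $b$ in some $\Delta$-field extension of $K$.

**(R) Basis theorem** (see Kolchin, 1973). In a ring of differential polynomials in finitely many unknowns over a $\Delta$-field, every radical differential ideal is finitely generated as a radical differential ideal. Moreover, maximal differential ideals of differential rings containing $\mathbb Q$ are prime.

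**(S) Embedding theorem** (Seidenberg, 1958; Pavlov et al., 2022, Theorem 1). Let $K$ be a differential field of meromorphic functions on a domain in $\mathbb C^d$, with the partial derivatives as derivations, that is finitely generated over $\mathbb Q$ as a differential field. Then every finitely generated differential field extension of $K$ embeds over $K$ into the meromorphic functions on some subdomain.

The next lemma is standard, and we include its short proof.

**Lemma 9.** *Let $K$ be a field with a finite set $D$ of derivations.*

*(i) For $p\in K^s$, let $V$ be the $K$-span of all $D$-derivatives of $p$, including $p$. Then the derivatives of order less than $s$ span $V$, and the reduced echelon basis of $V$ has entries in $K^D$.*

*(ii) If $K$ is a differential subring of a ring $\mathcal R$, then the product map $K\otimes_{K^D}\mathcal R^D\to\mathcal R$ is injective.*

*(iii) If $M\supset K^D$ is a field on which $D$ acts as zero, then $K\otimes_{K^D}M$ is an integral domain, and the $D$-constants of its fraction field are $M$.*

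*Proof.* (i) The spans of the derivatives up to a given order increase strictly until they equal $V$, which gives the bound. A derivative of a reduced echelon basis vector lies in $V$ and vanishes in all pivot positions, so it is zero.

(ii) Let $p_1,\dots,p_s\in K$ be independent over $K^D$. Then $V=K^s$, since otherwise (i) gives a nonzero row over $K^D$ that annihilates $p$. A row $\lambda$ over $\mathcal R^D$ with $\lambda p=0$ annihilates all derivatives of $p$. Hence $\lambda=0$.

(iii) A nonzero $D$-invariant ideal contains an element $\sum p_i\otimes\lambda_i$ with independent $p_i$ and $\lambda_1\neq0$. Since $V=K^s$, a $K$-linear combination of its derivatives is the unit $1\otimes\lambda_1$. Thus the zero ideal is a maximal differential ideal, and it is prime by (R). The denominators of a constant of the fraction field form a nonzero $D$-invariant ideal, so the constant lies in $K\otimes_{K^D}M$. Expanding it in a basis of $M$ over $K^D$ shows that it lies in $M$. ∎

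### 3.2 Removing One Shift

A *problem of width* $r\ge-1$ is a condition $S(W,\delta W)$ with coefficients in $\mathbb Q[c]$. For a given complex value of $c$, a *solution* in a shift field $L$ is a tuple $W$ with entries in $L_{[0,r]}$ that satisfies $S$. Derivatives that vanish because of this restriction are always deleted. In particular, a problem of width $-1$ is a purely algebraic condition on complex numbers.

Let $S$ have width $r\ge0$. Choose a column $p$ of $s$ monomials in $W$ and its derivatives, including the monomial $1$, such that every equation occurring in $S$ has the form

$$p^{\mathsf T}C\,\delta p=0,\qquad C\in\mathbb Q[c]^{s\times s}.\tag{3}$$

Let $A(W)$ be the $s\times s$ matrix in reduced column echelon form whose columns span the same space as the $D_0$-derivatives of $p$ of order less than $s$. Define $B(W)$ in the same way with $D_r$ in place of $D_0$.

Gaussian elimination uses a bounded number of rational operations and zero tests. Therefore

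$$\Lambda(W,Z',Z''):\qquad A(W)=Z'\ \text{ and }\ B(W)=Z''$$

can be written as a condition with rational coefficients. It contains no shift. Eliminating $W$ by (E), with $\Delta=D_0\cup\dots\cup D_r$, gives a condition $\Lambda^*(Z',Z'')$.

Take two $s\times s$ matrices $Z=(Z_A,Z_B)$ as new unknowns. Let $S^\circ(Z)$ be obtained from $S$ by replacing each equation (3) with the matrix equation $Z_A^{\mathsf T}CZ_B=0$. The *associated problem* is the problem of width $r-1$ given by

$$S'(Z,\delta Z):\qquad S^\circ(Z)\ \text{ and }\ \Lambda^*(\delta Z_A,Z_B).\tag{4}$$

**Theorem 10.** *Let $S$ be a problem of width $r\ge0$, and let $L$ be a shift field.*

*(i) If $W$ solves $S$ in $L$, then $Z=(\delta^{-1}A(W),B(W))$ solves $S'$ in $L$.*

*(ii) If $L_{[0,r]}$ is differentially closed with respect to $D_0\cup\dots\cup D_r$, then every solution of $S'$ in $L$ arises in this way from a solution of $S$.*

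*Proof.* Let $W$ be any tuple with entries in $L_{[0,r]}$. By Lemma 9(i), $A=A(W)$ has entries in $L_{[1,r]}$ and $B=B(W)$ has entries in $L_{[0,r-1]}$. Thus $Z=(\delta^{-1}A,B)$ has entries in $L_{[0,r-1]}$. We claim that

$$p^{\mathsf T}C\,\delta p=0\iff A^{\mathsf T}C\,\delta B=0\iff Z_A^{\mathsf T}CZ_B=0.\tag{5}$$

The derivations in $D_0$ annihilate $\delta p$, and those in $D_{r+1}$ annihilate $p$. Applying them repeatedly to the first equation gives

$$(\theta p)^{\mathsf T}C\,\delta(\theta'p)=0$$

for all products $\theta$ of elements of $D_0$ and all products $\theta'$ of elements of $D_r$. This implies the second equation. The converse holds because $p$ lies in the column spaces of both $A$ and $B$. The last equivalence follows by applying $\delta^{-1}$, which fixes $C$.

By (5), $S(W,\delta W)$ holds if and only if $S^\circ(Z)$ holds. Moreover, $\Lambda(W,\delta Z_A,Z_B)$ holds by the definition of $Z$, so $\Lambda^*(\delta Z_A,Z_B)$ holds. This proves (i).

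For (ii), let $Z$ solve $S'$. The entries of $\delta Z_A$ and $Z_B$ lie in $L_{[0,r]}$. By (E), the condition $\Lambda(W,\delta Z_A,Z_B)$ has a solution $W$ in an extension of $L_{[0,r]}$, and hence in $L_{[0,r]}$ itself. For this $W$ we have $Z=(\delta^{-1}A(W),B(W))$, and (5) shows that $W$ solves $S$. ∎

### 3.3 A Shift Field with Closed Windows

To use Theorem 10(ii), we need a shift field in which every $L_{[0,r]}$ is differentially closed. The difficulty is that enlarging one window must not create new elements of a shorter window.

**Lemma 11.** *Let $K$ be a $\Delta$-field, and let $\mathcal D$ be a family of subsets of $\Delta$. Suppose that $K^D$ is differentially closed with respect to $\Delta\setminus D$ for every $D\in\mathcal D$. Then $K$ has a differentially closed extension $\hat K$ with $\hat K^D=K^D$ for every $D\in\mathcal D$.*

*Proof.* It suffices to solve a single solvable condition over $K$ in an extension $K'$ with $K'^D=K^D$ for all $D\in\mathcal D$. Indeed, transfinite iteration then treats all conditions over $K$, and the union of countably many such rounds is differentially closed.

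By selecting a solvable conjunction and replacing each inequation $g\ne0$ with $gt=1$, we may assume that the condition is a system of equations in unknowns $b$. Choose a maximal differential ideal $\mathfrak m\subset K\{b\}$ that contains these equations, and let $K'$ be the fraction field of $K\{b\}/\mathfrak m$.

Let $D\in\mathcal D$, and let $z\in K'^D$ be represented by $\alpha/\beta$ with $\alpha,\beta\in K\{b\}$. Consider the following statement about an element $t$:

$$\text{in some extension there is a zero } b \text{ of } \mathfrak m \text{ with }\alpha(b)=t\,\beta(b).$$

By (R) and (E), it is equivalent to a condition on $t$ with coefficients in $K$. Suppose that $t$ is a $D$-constant. Then its derivatives involving $D$ vanish, and all its other derivatives are $D$-constants. Expand the coefficients of the condition in a basis of $K$ over $K^D$. By Lemma 9(ii), each equation splits into finitely many equations over $K^D$. For $D$-constants $t$, the statement is therefore equivalent to a $(\Delta\setminus D)$-condition over $K^D$.

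This condition is satisfied by $z\in K'^D$, and hence by some $z_0\in K^D$. Thus $\alpha-z_0\beta$ vanishes at a zero of $\mathfrak m$. By maximality, $\alpha-z_0\beta\in\mathfrak m$, so $z=z_0\in K^D$. ∎

**Proposition 12.** *There is a shift field $L$ in which $L_{[0,r]}$ is differentially closed with respect to $D_0\cup\dots\cup D_r$ for every $r\ge0$.*

*Proof.* We construct fields $\mathbb C=K_{-1}\subset K_0\subset K_1\subset\cdots$, with $K_r$ differentially closed for $D_0\cup\dots\cup D_r$, and compatible $\mathbb C$-embeddings $\delta:K_{r-1}\to K_r$ such that

$$K_r^{D_r}=K_{r-1},\qquad K_r^{D_0}=\delta K_{r-1},\qquad \delta\partial_k^j=\partial_{k+1}^j\delta.\tag{6}$$

For $r=0$, apply Lemma 11 to $\mathbb C$ with $\mathcal D=\{D_0\}$.

For $r\ge1$, let $a\mapsto a^+$ be an isomorphism from $K_{r-1}$ onto a copy $K^+$, and define $\partial_{k+1}^ja^+=(\partial_k^ja)^+$. Let $D_0$ act as zero on $K^+$, and $D_r$ as zero on $K_{r-1}$. Identifying $\delta a$ with $a^+$ for $a\in K_{r-2}$ gives a common differential subfield

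$$M=K_{r-1}^{D_0}=(K^+)^{D_r}.$$

By Lemma 9(iii), applied to each factor, $K_{r-1}\otimes_MK^+$ is a domain whose fraction field has $D_0$-constants $K^+$ and $D_r$-constants $K_{r-1}$. Both are differentially closed for the remaining derivations. Lemma 11 with $\mathcal D=\{D_0,D_r\}$ gives $K_r$, and (6) holds with $\delta a=a^+$.

On $K=\bigcup_rK_r$, the map $\delta$ is an endomorphism with image $K^{D_0}$. Let $L=\bigcup_l\delta^{-l}K$ be its inversive closure, that is, the direct limit of $K\xrightarrow{\delta}K\xrightarrow{\delta}\cdots$. Define $\partial_k^ja=\delta^{-l}\partial^j_{k+l}\delta^la$ for large $l$. By (6), this does not depend on $l$.

Again by (6), an element of $\delta^{-l}K$ annihilated by $D_{-l}$ lies in $\delta^{-l+1}K$, and an element of $K_l$ annihilated by $D_l$ lies in $K_{l-1}$. Hence $L_{[0,r]}=K_r$ for all $r\ge-1$. In particular, the constants of $L$ are $\mathbb C$. ∎

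### 3.4 From Shift Fields to Functions

**Proposition 13.** *Let $W$ be a finite tuple in a shift field $L$. There is a uniform tuple $\hat W$ of generic functions whose shifts and derivatives satisfy exactly the same polynomial equations over $\mathbb Q$ as those of $W$. Entries of $W$ that lie in $\mathbb C$ remain unchanged.*

*Proof.* After a shift, the entries of $W$ lie in some $L_{[0,r]}$. Call $k_{-1}\subset k_0\subset\dots\subset k_r$ a *tower* if each $k_i\subset L_{[0,i]}$ is a finitely generated differential field over $\mathbb Q$ and

$$k_i^{D_i}=k_{i-1},\qquad k_i^{D_0}=\delta k_{i-1}\qquad(0\le i\le r).$$

Given a tower up to $k_{i-1}$, let $e_i$ be the compositum of $k_{i-1}$ and $\delta k_{i-1}$. Then $e_0=k_{-1}$. For $i\ge1$, Lemma 9(ii) gives

$$e_i=\operatorname{Frac}\big(k_{i-1}\otimes_{\delta k_{i-2}}\delta k_{i-1}\big).\tag{7}$$

By Lemma 9(iii), the choice $k_i=e_i$ extends the tower.

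*Step 1: every finite tuple $W$ in $L_{[0,r]}$ lies in the top field $k_r$ of a tower.* We use induction on $r$, the case $r=-1$ being clear. Let $E$ be the compositum of $L_{[0,r-1]}$ and $L_{[1,r]}$. Let $\mathfrak q$ be the ideal of differential polynomials over $E$, with respect to $D_0\cup\dots\cup D_r$, that vanish at $W$. By (R), it has a finite basis as a radical differential ideal. By induction, there is a tower up to $k_{r-1}$ such that $e_r$ contains the coefficients of this basis.

The ring $E\otimes_{e_r}e_r\{W\}$ is reduced, because the characteristic is zero. Hence the elements of $\mathfrak q$ with coefficients in $e_r$ generate a radical differential ideal over $E$. It contains the basis, so it equals $\mathfrak q$. This means that $E$ and the differential field $k_r=e_r\langle W\rangle$ are linearly disjoint over $e_r$. In particular, $k_r\cap E=e_r$.

The $D_0$-constants and the $D_r$-constants of $k_r$ lie in $E$, so they are those of $e_r$. Thus $k_r$ extends the tower, which completes the induction. We continue the tower indefinitely by $k_i=e_i$ for $i>r$.

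*Step 2: embedding the tower.* We construct differential ring homomorphisms $\iota_i$ from $k_i$ into the generic functions of $y_{[0,i]}$, such that $\iota_i$ extends $\iota_{i-1}$ and $\iota_i\delta=\delta\iota_{i-1}$. Let $\iota_{-1}$ be the inclusion in $\mathbb C$. This also defines $\iota_0$ on $e_0$.

For $i\ge1$, the maps $\iota_{i-1}$ and $\delta\iota_{i-1}\delta^{-1}$ agree on $\delta k_{i-2}$. They therefore define a homomorphism on the tensor product in (7). Apply Lemma 9(ii) with $D=D_0$ to the ring of generic functions on an arbitrary nonempty open subset of $Y^{i+1}$. It shows that this homomorphism remains injective after restriction to that subset. Hence nonzero elements are mapped to units, and the homomorphism extends to $e_i$.

Now let $i\ge0$. The images of finitely many differential generators of $e_i$ are holomorphic on a common dense open set. On each ball in this set, $e_i$ is thus embedded in the meromorphic functions. By (S), each such ball contains a smaller ball on which the embedding extends to $k_i$. Choose a maximal family of disjoint balls with this property, and one extension on each ball. The union of these balls is dense in $Y^{i+1}$, so the extensions together define $\iota_i$.

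*Step 3: uniformity.* The maps $\iota_i$ combine to an embedding $\iota$ of $\bigcup_ik_i$ into $\mathcal G$. It commutes with $\delta$ and the derivations, and it fixes $k_{-1}$. Hence $\hat W=\iota(W)$ satisfies the same equations as $W$ and has the same constant entries.

By Lemma 9(ii) with $D=D_0\cup\dots\cup D_i$, the map from $k_i\otimes_{k_{-1}}\mathbb C$ to the generic functions on any nonempty open set is injective. After a shift, every complex polynomial in the shifts and derivatives of $\hat W$ comes from such a tensor product. If it vanishes on an open set, it is therefore zero. Thus $\hat W$ is uniform. ∎

## 4. Testing Generic Flatness

### 4.1 An Algorithmic Test

We first write (C1)–(C3) as a problem in the sense of Section 3.2. Let $N=n+qm$ and $W=(W_0,\dots,W_q)$, where each block $W_i=(W_{i,x},W_{i,u})$ has $n+m$ entries. Let $S_{N+q}$ be the following problem of width $N+q$:

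$$\begin{aligned}
&W_{i+1}=\delta W_i\ \ (0\le i<q),\qquad W_0\text{ satisfies (C1) and (C2)},\\
&\mathrm dy_{[\rho]}\in\operatorname{span}\{\mathrm dW_{0,x},\mathrm dW_{0,u},\dots,\mathrm dW_{q,u}\}\ \text{ for some }\rho\in\{0,\dots,N\}.
\end{aligned}\tag{8}$$

The last line refers to all $m$ components of $\mathrm dy_{[\rho]}$. The rank statements concern matrices of fixed size, so they are Boolean combinations of equations for minors.

**Algorithm 14.** Given $n$, $m$, the order $q$, and a bound on the degrees of $\tilde f$ and $h$:

1. Form the problem $S_{N+q}$ of (8), with the coefficients $c$ as parameters.
2. For $r=N+q,\dots,0$, compute the associated problem $S_{r-1}=S_r'$ according to (4).
3. Eliminate the unknowns of $S_{-1}$ by (E) with $\Delta=\emptyset$, and return the resulting condition $T_q(c)$.

**Theorem 15.** *Algorithm 14 terminates and returns a finite Boolean combination $T_q(c)$ of polynomial equations with rational coefficients. For every rational system (1) with the given dimensions and degree bound, the following are equivalent:*

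*(i) The system is generically flat of order $q$.*

*(ii) The conditions (C1)–(C3) have a solution in some shift field.*

*(iii) The coefficients of the system satisfy $T_q(c)$.*

*These statements hold whenever the system is flat of order $q$ around some equilibrium.*

*Proof.* The algorithm makes $N+q+2$ calls of (E), and all other operations are finite. Hence it terminates.

(i) ⇒ (ii): A uniform tuple generates a shift field.

(ii) ⇒ (iii): Let $F$ be a solution. By Proposition 7, its entries lie in $L_{[-R_1,R_2]}$ with $R_1+R_2=N$. Then $W_i=\delta^{R_1+i}F$ solves (8) with $\rho=R_1$. Repeated use of Theorem 10(i) gives a solution of $S_{-1}$ in $\mathbb C$. Thus $T_q(c)$ holds.

(iii) ⇒ (ii): Since $\mathbb C$ is algebraically closed, $S_{-1}$ has a solution in $\mathbb C$. In the shift field of Proposition 12, Theorem 10(ii) successively gives solutions of $S_0,S_1,\dots,S_{N+q}$. With $\rho$ as in (8), the tuple $F=\delta^{-\rho}W_0$ solves (C1)–(C3).

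(ii) ⇒ (i): Apply Proposition 13 to $(F,c)$. It leaves $c$ unchanged and preserves all equations and inequations, including those for minors. Hence the uniform tuple $\hat F$ solves (C1)–(C3).

The last statement follows from Lemma 6. ∎

**Corollary 16.** *For rational systems with algebraic coefficients, generic flatness of a given order is decidable. In particular, generic $(x,u)$-flatness is decidable for every number of inputs. Running the test for $q=0,1,2,\dots$ until it succeeds terminates exactly for the generically flat systems and returns their least order.*

**Remark 17.** The test has two useful refinements.

(a) One may require components of $F$ to be independent of prescribed variables $y^j_{[k]}$. In the alternative $\rho$ of (8), this adds finitely many equations $\partial^j_{k+\rho}W_0^l=0$. Such equations are preserved by Taylor expansion and by Proposition 13. Theorem 15 therefore holds for the restricted problem, with the same proof.

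(b) Theorem 10(i) uses only shifts, derivatives and rational operations over $\mathbb Q$. Starting from a real Taylor series, it ends with real constants. Flatness of order $q$ around an equilibrium thus even forces $S_{-1}$ to have a real solution.

The first example shows that order $0$ already goes beyond the one-sided tests. The second shows that generic flatness is more restrictive than reachability.

**Example 18.** The three-input system

$$\begin{aligned}
x^{i,+}&=u^i,\qquad i=1,2,3,\\
x^{4,+}&=x^4+x^1+x^1u^2+x^2u^1+x^3u^3
\end{aligned}$$

is modelled on the two-input example of Schrotshamer et al. (2026a). The intersection of $\operatorname{span}\{\mathrm df\}$ and $\operatorname{span}\{\mathrm dx\}$ is spanned by

$$\begin{aligned}
\omega&=\mathrm dx^4+(1+u^2)\,\mathrm dx^1+u^1\mathrm dx^2+u^3\mathrm dx^3\\
&=\mathrm dx^{4,+}-x^2\mathrm dx^{1,+}-x^1\mathrm dx^{2,+}-x^3\mathrm dx^{3,+}.
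\end{aligned}$$

Differentiating the first expression with respect to the inputs gives $P_2^-=P_1^-$. By Theorem 2, the system is not backward-flat. In the coordinates $(x^+,x^1,x^2,x^3)$, the second expression and its derivatives with respect to $x^1,x^2,x^3$ span all $\mathrm dx^{i,+}$. So the forward-flatness test of Kolar et al. (2025) also fails in its first step.

Nevertheless, $T_0$ holds. Indeed, the output

$$y=(x^4+x^1+x^1u^2+x^3u^3,\ x^2,\ x^3)$$

gives $x^2=y^2$, $x^3=y^3$ and

$$x^1=\frac{y^1-y^1_{[-1]}-y^3y^3_{[1]}}{1+y^2_{[-1]}+y^2_{[1]}},\qquad x^4=y^1_{[-1]}+y^2_{[-1]}x^1,\qquad u^i=\delta x^i.$$

The system is therefore flat of order $0$ around the origin.

**Example 19.** Consider the family

$$x^{1,+}=u,\qquad x^{2,+}=x^2+x^1+c\,x^1u,$$

whose linearization at the origin is reachable for every $c$. We show that, for every $q$, the condition $T_q$ is equivalent to $c=0$. For $c=0$, a flat output is $y=x^2$.

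Conversely, let $F_x=(a,b)$ belong to a solution of (C1)–(C3) in a shift field. Then

$$\delta b-b-a=c\,a\,\delta a.\tag{9}$$

By (C2), $a$ and $b$ are not constant. Let $[\alpha,\beta]$ be the smallest interval with $a\in L_{[\alpha,\beta]}$. If the lowest index on which $b$ depends were $k<\alpha$, applying $\partial_k$ to (9) would give $\partial_kb=0$. If its highest index were $k>\beta$, applying $\partial_{k+1}$ would give the same contradiction. Hence $b\in L_{[\alpha,\beta]}$. Applying $\partial_\alpha\partial_{\beta+1}$ to (9), as in the proof of (5), gives

$$0=c\,\partial_\alpha a\;\delta(\partial_\beta a).$$

Both derivatives are nonzero, so $c=0$.

### 4.2 The Special Case of Backward-Flatness

Finally, we show that for rational systems the test includes the case settled by Theorem 2. By Remark 17(a), we may impose the restriction

$$\partial_k^jF_x=0\ \ (k\ge0),\qquad \partial_k^jF_u=0\ \ (k\ge1).\tag{10}$$

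**Proposition 20.** *A rational system (1) is backward-flat around a regular equilibrium if and only if it passes the test with $q=0$ and the restriction (10).*

*Proof.* If the system is backward-flat, Theorem 2 provides a backward-flat output $\varphi(x,u)$. Its parameterization satisfies (10), so the restricted test is passed.

Conversely, let $F$ solve (C1)–(C3) and (10) with $q=0$ in a shift field $L$. By Proposition 7, the differentials $\mathrm dF$ are independent and $F_x$ has entries in $L_{[-n,-1]}$. Substituting $F$ for $(x,u)$ therefore embeds rational functions and rational 1-forms into $L$ and its space of differentials. By (C1), this substitution is compatible with the shift of forms that depend on $x$ only. Comparing the coefficients of $\mathrm dy$ in (C3) shows that the matrix $(\partial_0^jF_u^l)$ is invertible.

Compute the sequence $P_k^-$ over the rational functions, and put

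$$H_k=\operatorname{span}\{\mathrm dy_{[i]}:\ i\ge k-n-1\}.$$

We claim that $P_k^-\subset H_k$. This is clear for $k=1$. If it holds for $k$, then $\delta(P_k^-)\cap\operatorname{span}\{\mathrm dx\}\subset H_{k+1}$. It remains to show that the rational forms $\omega=\sum_ia_i(x,u)\,\mathrm dx^i$ lying in $H_{k+1}$ form a $\partial_u$-invariant space.

Apply $\partial_0^j$ to the coefficients of such an $\omega$ in the basis $\mathrm dy_{[i]}$. The result is again in $H_{k+1}$. Since $\partial_0^jF_x=0$, it equals

$$\sum_l\partial_0^jF_u^l\ \sum_i\partial_{u^l}a_i\,\mathrm dx^i.$$

As $(\partial_0^jF_u^l)$ is invertible, each form $\sum_i\partial_{u^l}a_i\,\mathrm dx^i$ lies in $H_{k+1}$. This proves the claim.

Now $H_{n+1}\cap\operatorname{span}\{\mathrm dx\}=0$, so $P_{n+1}^-=0$ over the rational functions. Near a regular equilibrium, the local sequence is formed by the same intersections, derivatives and shifts. It therefore agrees with the rational sequence on a dense open set. Its dimensions are constant, so $P_{n+1}^-=0$ near the equilibrium. By Theorem 2, the system is backward-flat. ∎

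## 5. Conclusion

For rational discrete-time systems with any number of inputs, we have derived computable necessary and sufficient conditions for generic flatness of any prescribed order. They admit forward- and backward-shifts simultaneously, include the backward-flatness test at regular equilibria as a special case, and already at order $0$ recognize systems that both one-sided tests reject. The main tool is an associated problem whose window is shorter by one time step.

The order has to be prescribed, and the repeated differential elimination makes the test far more expensive than the geometric tests. Moreover, a positive answer in general guarantees only a complex parameterization on a dense open set. Deciding whether it can be chosen real and regular at a given equilibrium is a natural next question.
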